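\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{exm}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Online Learning with Directed Feedback Graphs:\\ Minimax Regret for Small and Large Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax regret of online learning with a feedback graph with self-loops, as a function of the number of actions $K$, the independence number $\alpha$, the horizon $T$ and the loss $L$ of the best action. Directed graphs turn out to be strictly harder than undirected ones. Without any restriction on $L$, and for $T\geq K$, their minimax regret is $\sqrt{\alpha T}\log(eK/\alpha)$, whereas the undirected rate is $\sqrt{\alpha T\log(eK/\alpha)}$. For small losses, the undirected regret is bounded independently of $T$, while a factor $\log T$ is unavoidable in the directed case, even for $L=0$. The upper bounds follow from regularization by a $\phi$-divergence adapted to the problem. The directed lower bounds all hold on a single fixed graph.
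\end{abstract}

\section{Introduction}

We consider online learning with side observations, in the model of~\cite{MS11}. There are $K\geq 2$ actions, which are the vertices of a known directed graph $G$. Every vertex has a self-loop. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed before the game. In round $t$, the learner draws an action $I_t$, pays $\ell_t(I_t)$, and observes $\ell_t(j)$ for every $j$ such that $I_t\to j$ is an edge. Its regret is
\begin{equation}
\Reg=\E\sum_{t=1}^T\ell_t(I_t)-L^*,\qquad\text{where }L^*=\min_{i}\sum_{t=1}^T\ell_t(i).
\end{equation}
The complete graph gives prediction with expert advice, and the graph with self-loops only gives the multi-armed bandit. In general, the difficulty is governed by the independence number $\alpha$: the largest size of a set of vertices with no edge, in either direction, between two distinct elements.

For undirected graphs and long horizons, the minimax regret is of order $\sqrt{\alpha T\log(eK/\alpha)}$~\cite{EECC23,CHZ24}. For directed graphs, the known upper bounds carry at least a full logarithm outside the square root~\cite{KNVM14,ACDK15,ZL19,DWZ23}. Whether the undirected rate can be attained on directed graphs was left open by~\cite{EECC23}, and we know of no lower bound that separates the two cases.

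A second question concerns small-loss bounds, where $T$ is replaced by $L^*$. The rate $\sqrt{\alpha L^*}+\alpha$ was recently obtained, up to logarithmic factors, in~\cite{ZZLM26}. That paper leaves the reduction of these factors as future work.

We answer both questions by computing the minimax regret, up to universal constants, for all values of $K$, $\alpha$, $T$ and of an upper bound $L$ on $L^*$ (Theorem~\ref{thm:main}). Here are three consequences.
\begin{itemize}
\item The undirected rate cannot be attained on directed graphs. For $T\geq K$, the directed minimax regret is of order $\sqrt{\alpha T}\log(eK/\alpha)$.
\item On undirected graphs, the small-loss rate is $\sqrt{\alpha L\log(eK/\alpha)}+\alpha\log(eK/\alpha)$, capped at $T$.
\item On directed graphs, a logarithm of the horizon is necessary. For $\alpha=1$ and $L=0$, the regret is of order $(\log T)\log(eK/\log T)$ whenever $K\leq T\leq e^K$.
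\end{itemize}

\subsection{Related works}

Feedback graphs were introduced in~\cite{MS11}, and the rate $\sqrt{\alpha T}$ was identified up to logarithms in~\cite{MS11,ACGMMS17,KNVM14,ACDK15}. For directed graphs, \cite{ACDK15} proved a bound in $\sqrt{\alpha T}\log(KT)$, \cite{ZL19} a bound in $\sqrt{\alpha T\log^3K}$, and~\cite{DWZ23} a bound in $\sqrt{\alpha T}\log K$. The sharp undirected upper bound of~\cite{EECC23} uses a Tsallis entropy tuned to $K/\alpha$, and the matching lower bound of~\cite{CHZ24} uses disjoint cliques. For unrestricted losses and long horizons, our contribution is thus the directed lower bound.

Small-loss bounds for bandits go back to~\cite{AAGO06}. A lower bound in $\sqrt{KL}$ is in~\cite{GL16}, and it was matched in the leading term by~\cite{Z26}, see also~\cite{PL19}. For graphs, \cite{LST18,LLZ20} obtained $\sqrt{L^*}$ rates with the clique partition number in place of $\alpha$, before the result of~\cite{ZZLM26}. The last two papers also allow some vertices without self-loops, which our upper bounds do not cover.

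Our algorithm combines two existing ideas. The first is to replace exponential weights by Follow The Regularized Leader with a general $\phi$-divergence~\cite{AB09,A21}. Regularizers whose curvature changes with the size of the weights appear in~\cite{BCL18,PL19}. The second is to sample from a fixed point, chosen so that the cost of estimation is charged to the learner's own loss. This was done with exponential weights in~\cite{ZZLM26}, after the truncation rules of~\cite{AAGO06,ABL18,LST18}. What is new in our upper bounds is the choice of $\phi$, and a fixed-point rule that exploits it. The lower bounds rely on the classical second moment method for mixtures~\cite{IS03}, applied to new instances.

\subsection{Notations}

For $0\leq L\leq T$, let $\R(G,T,L)$ be the infimum over strategies of the supremum of $\Reg$ over the loss sequences such that $L^*\leq L$. Let $\R^{\rm dir}(K,\alpha,T,L)$ be the maximum of $\R(G,T,L)$ over all directed graphs with self-loops, $K$ vertices and independence number $\alpha$. Define $\R^{\rm und}$ in the same way with undirected graphs. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and logarithms are natural.

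Put $f(0)=0$, $f(x)=x\log(eK/x)$ for $0<x\leq K$, and $f(x)=K$ for $x>K$. This function is nondecreasing and concave, so $f(cx)\leq cf(x)$ for $c\geq1$. Also, $f(x)\geq x$ on $[0,K]$. Throughout,
\begin{equation}
\lambda=\log\frac{eK}{\alpha},\qquad J=\log\Bigl(e+\frac{T}{\alpha\lambda}\Bigr),\qquad H=\min\{\lambda,J\},\qquad a=\min\{K,\alpha J\}.
\end{equation}
We have $H\geq1$ and $\alpha\lambda=f(\alpha)\leq K$, hence $\alpha\leq\alpha H\leq a$. As $\lambda-\log\lambda\geq\lambda/2$,
\begin{equation}
\label{eq:facts}
\log\frac{eK}{\alpha\lambda}\geq\frac\lambda2,\qquad
\log\Bigl(e+\frac{K}{\alpha\lambda}\Bigr)\geq\frac\lambda4,\qquad
\frac{\alpha\lambda H}{2}\leq f(\alpha H)\leq f(a)\leq\alpha\lambda J.
\end{equation}
Finally, $\mathcal{P}$ is the set of probability vectors on the $K$ actions. For $q\in\mathcal{P}$, we write $W_i(q)=\sum_{j:\,j\to i}q(j)$ for the probability of observing $i$ when the action is drawn from $q$. The self-loops give $W_i(q)\geq q(i)$.

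\subsection{Outline of the paper}

Section~\ref{sec:upper} describes the algorithm and its guarantees, and Section~\ref{sec:lower} gives the lower bounds. The two are combined in Section~\ref{sec:minimax}. The proofs are gathered in Section~\ref{sec:proofs}, except for the adaptation to an unknown $L^*$, which is in the Appendix.

\section{A Small-Loss Bound for $\phi$-Divergence Weights}
\label{sec:upper}

\subsection{The algorithm}

A \emph{rate function} is a nondecreasing map $\gamma:(0,1]\to(0,\infty)$ that is bounded away from zero. One can think of $\gamma(y)$ as the learning rate of an action whose current weight is $y$. Define
\begin{equation}
\label{eq:ftrl}
\phi(x)=\int_{1/K}^{x}\frac{x-y}{y\,\gamma(y)}\,{\rm d}y,\qquad
p_t=\argmin_{p\in\mathcal{P}}\Bigl\{\sum_{s<t}\langle p,\hat\ell_s\rangle+\sum_{i=1}^K\phi(p(i))\Bigr\},
\end{equation}
where the estimates $\hat\ell_s$ are given below. The penalty is the divergence from the uniform prior generated by $z\mapsto K\phi(z/K)$. A constant $\gamma$ gives exponential weights.

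The learner does not sample from $p_t$. It first shrinks the weight of the actions that are rarely observed. For $u>0$, let
\begin{equation}
\psi_{t,i}(u)=\sup_{0<y\leq p_t(i)}\frac{y\,u}{u+\gamma(y)},
\end{equation}
and put $w=e^{-2J}/(2\alpha)$. The sampling distribution is any $q_t\in\mathcal{P}$ such that
\begin{equation}
\label{eq:fixed}
q_t(i)=\frac{\psi_{t,i}(U_t(i))}{Z_t},\qquad\text{where}\quad U_t(i)=W_i(q_t)+w,\quad Z_t=\sum_{j}\psi_{t,j}(U_t(j)).
\end{equation}
The learner draws $I_t\sim q_t$ and sets $\hat\ell_t(i)=\ell_t(i)\ind\{I_t\to i\}/W_i(q_t)$.

\subsection{General result}

\begin{thm}
\label{thm:general}
Equation~\eqref{eq:fixed} always has a solution, and every solution has positive coordinates. Assume that, in every round,
\begin{equation}
\label{eq:V}
\sum_{i}\frac{q_t(i)\,\gamma(p_t(i))}{U_t(i)}\leq V.
\end{equation}
Then
\begin{equation}
\E\sum_{t=1}^T\ell_t(I_t)\leq(1+V)(L^*+A_\gamma)+\alpha\lambda,\qquad\text{where}\quad A_\gamma=\int_0^1\frac{\min\{K,1/y\}}{\gamma(y)}\,{\rm d}y.
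\end{equation}
\end{thm}

It remains to choose $\gamma$ so that both $V$ and $A_\gamma$ are small. For undirected graphs, an affine function is enough.

\begin{coro}
\label{coro:und}
Assume that $G$ is undirected. For $0<\varepsilon\leq1/4$, take $\gamma(y)=\varepsilon(y+1/\alpha)$. Then~\eqref{eq:V} holds with $V=2\varepsilon$, and
\[
A_\gamma\leq A^{\rm und}(\varepsilon):=\frac{2\alpha\lambda}{\varepsilon}.
\]
\end{coro}

\begin{exm}
With this choice, the weights are
\[
p_t(i)=\frac{1/\alpha}{\exp\bigl(\nu_t+\frac{\varepsilon}{\alpha}\sum_{s<t}\hat\ell_s(i)\bigr)-1}
\]
for a normalizing constant $\nu_t$. They decay exponentially in the estimated loss below the level $1/\alpha$, and like its inverse above that level.
\end{exm}

\begin{coro}
\label{coro:dir}
Let $G$ be any directed graph with self-loops. For $0<\varepsilon\leq1/4$, put $y_0=\varepsilon/a$, $\eta=\varepsilon/(\alpha H)$ and
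\begin{equation}
\label{eq:gammadir}
\gamma(y)=\frac{y_0}{2}+\ind\{y>y_0\}\Bigl(\varepsilon y+\eta\min\{1,\sqrt{Ky}\}\Bigr).
\end{equation}
Then~\eqref{eq:V} holds with $V=11\varepsilon$, and
\[
A_\gamma\leq A^{\rm dir}(\varepsilon):=2f\Bigl(\frac a\varepsilon\Bigr)+\frac{3\alpha\lambda H}{\varepsilon}.
\]
\end{coro}

The slow rate below $y_0$, combined with the supremum in $\psi_{t,i}$, forces $U_t(i)\geq y_0/2$ for every action whose weight exceeds $y_0$. This takes the place of forced exploration.

In both cases we obtain $\Reg\lesssim\varepsilon L^*+A(\varepsilon)$, where $A$ stands for $A^{\rm und}$ or $A^{\rm dir}$. The best $\varepsilon$ depends on $L^*$, but it need not be known.

\begin{prop}
\label{prop:doubling}
In each of the two cases there is a strategy, depending only on $G$ and $T$, such that $\Reg\lesssim\inf_{0<\varepsilon\leq1/4}\{\varepsilon L^*+A(\varepsilon)\}$ for every loss sequence.
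\end{prop}

\section{Lower Bounds: Hidden Actions in Chains}
\label{sec:lower}

\subsection{General result}

Each of our instances hides one good action in one of $M$ groups of $n$ actions. Detecting it takes about $\log n$ units of information on its group. If one unit of excess loss buys at most $\theta$ units of information, summed over the groups, then the learner must either pay about $M(\log n)/\theta$ or give up the advantage of the hidden action. The following lemma makes this precise. We say that $i$ \emph{sees} a set $S$ if $i\to j$ for some $j\in S$.

\begin{lemma}
\label{lem:hidden}
Let $S_1,\dots,S_M$ be disjoint sets of $n$ vertices of $G$, with $Mn\geq64$. Let $t_1,\dots,t_M\leq T$ be positive integers and $\mu,\Gamma,\theta>0$. For $t\leq T$, let $u_t(i)\in[\mu,1/2]$ take a constant value $u_{t,g}$ on each $S_g$. For $t\leq t_g$, let $v_{t,g}\in[0,\mu]$. Assume that
\begin{itemize}
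\item[(i)] for every $g$, $\sum_{t\leq t_g}v_{t,g}\leq\lfloor L\rfloor/8$ and $\sum_{t\leq t_g}(\mu-v_{t,g})\geq\Gamma$;
\item[(ii)] for every $g$ and $t\leq t_g$, $\mu-v_{t,g}\leq u_{t,g}-\mu$;
\item[(iii)] for every $i$ and $t$,
\[
\sum_{g:\ i\text{ sees }S_g,\ t\leq t_g}\frac{(u_{t,g}-v_{t,g})^2}{u_{t,g}}\leq\theta\,(u_t(i)-\mu).
\]
\end{itemize}
Then $\R(G,T,L)\gtrsim\min\{\Gamma,\ M\log(1+n)/\theta\}$.
\end{lemma}

Here $u_t(i)$ will be the mean loss of an ordinary action, and $v_{t,g}$ the mean loss of the hidden action when it lies in $S_g$. In that case the game effectively ends at time $t_g$.

\subsection{Three constructions}

Split the $K$ vertices into $\alpha$ components, each of size at least $\lfloor K/\alpha\rfloor$, with no edge between components. In the graph $G_{\rm cl}$, each component is a clique. In the graph $G_{\rm ch}$, each component is a \emph{chain}: its vertices are ordered, and $i\to j$ if and only if $i\leq j$. Both graphs have independence number $\alpha$. In this subsection, $K\geq128$.

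The first bound is the small-loss version of the bound of~\cite{CHZ24}.

\begin{prop}
\label{prop:cliques}
We have $\R(G_{\rm cl},T,L)\gtrsim\min\{T,\ \alpha\lambda+\sqrt{\alpha\lambda L}\}$.
\end{prop}

The second one separates directed from undirected graphs.

\begin{prop}
\label{prop:deadlines}
If $\alpha\lambda\leq L\leq T$, then
\[
\R(G_{\rm ch},T,L)\gtrsim\sqrt{\alpha\lambda L\,\min\Bigl\{\lambda,\ \log\Bigl(e+\frac{L}{\alpha\lambda}\Bigr)\Bigr\}}.
\]
\end{prop}

In its proof, the groups of a chain have increasing deadlines. When a deadline is $d$ blocks of rounds away, the ordinary actions of the group are worse than $\mu$ by an amount proportional to $1/d$, and the hidden action is better by the same amount. Playing in this group reveals only the groups whose deadline is at least as far. The information gained is thus proportional to $\sum_{d'\geq d}(1/d')^2\asymp1/d$, so information has the same price everywhere on the chain. On the other hand, the advantage of the hidden action is a harmonic sum. This sum is the additional logarithm.

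The third construction uses loss rates that decrease geometrically along a chain. Side observations are then of little help, and one chain behaves like $s$ separate cliques, where $s$ can be of order $\log T$.

\begin{prop}
\label{prop:rates}
Let $s\in[1,K/\alpha]$. For every $L$,
\begin{equation}
\label{eq:rates1}
\R(G_{\rm ch},T,L)\gtrsim\min\{2^{-s}T,\ f(\alpha s)\}.
\end{equation}
If moreover $L\geq1$, then for every $x\in[\alpha s,K]$,
\begin{equation}
\label{eq:rates2}
\R(G_{\rm ch},T,L)\gtrsim\min\Bigl\{\frac{\alpha s}{x}\min\{L,2^{-s}T\},\ f(x)\Bigr\}.
\end{equation}
\end{prop}

\section{The Minimax Regret}
\label{sec:minimax}

\begin{thm}
\label{thm:main}
Let $K\geq2$, $1\leq\alpha\leq K$, $T\geq1$ and $0\leq L\leq T$. Put $b=\min\{K,\sqrt{aL}\}$. Then
\begin{align}
\R^{\rm und}(K,\alpha,T,L)&\asymp\min\bigl\{T,\ \sqrt{\alpha\lambda L}+\alpha\lambda\bigr\},\label{eq:mainund}\\
\R^{\rm dir}(K,\alpha,T,L)&\asymp\min\bigl\{T,\ \sqrt{\alpha\lambda HL}+f(a)+\sqrt{bf(b)}\bigr\}.\label{eq:maindir}
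\end{align}
The upper bounds are achieved without the knowledge of $L$. The lower bounds hold on $G_{\rm cl}$ and $G_{\rm ch}$ respectively, with losses in $\{0,1\}$.
\end{thm}

Formula~\eqref{eq:maindir} is simpler in the usual regimes. The case $L=T$ puts no restriction on the losses.

\begin{coro}
\label{coro:worst}
We have $\R^{\rm dir}(K,\alpha,T,T)\asymp\min\{T,\sqrt{\alpha\lambda HT}\}$. In particular, for $T\geq K$,
\[
\R^{\rm dir}(K,\alpha,T,T)\asymp\sqrt{\alpha T}\,\log\frac{eK}{\alpha}.
\]
\end{coro}

The next case covers the horizons such that $T/\alpha$ is at most polynomial in $K/\alpha$.

\begin{coro}
\label{coro:poly}
If $J\leq c\lambda$ for some $c\geq1$, then, up to factors that depend only on $c$,
\[
\R^{\rm dir}(K,\alpha,T,L)\asymp\min\bigl\{T,\ \sqrt{\alpha\lambda JL}+\alpha\lambda J\bigr\}.
\]
\end{coro}

\begin{exm}
For $\alpha=1$, the graph $G_{\rm ch}$ describes one-sided feedback: playing $i$ reveals the losses of all $j\geq i$. For $T\geq K$, its minimax regret is of order $\sqrt T\log K$, against $\sqrt{T\log K}$ with full information. If some action has zero loss, the regret is of order $\min\{T,f(a)\}$. This is $\log^2K$ for $T=K$, and it reaches $K$ when $T$ is exponential in $K$. With full information it never exceeds the order $\log K$.
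\end{exm}

\begin{exm}
For $\alpha=K$, both formulas give $\min\{T,\sqrt{KL}+K\}$ for the multi-armed bandit, in agreement with~\cite{GL16,Z26}.
\end{exm}

\begin{rmk}
Our lower bounds apply a fortiori to the larger class of strongly observable graphs of~\cite{ACDK15}. The upper bounds are proven only for graphs with self-loops and for the expected regret. We do not study the cost of solving~\eqref{eq:fixed}.
\end{rmk}

\section{Proofs}
\label{sec:proofs}

We start with two inequalities on graphs. The first is from~\cite{MS11}. The second is a weighted form of Tur\'an's theorem, in the spirit of the lemmas of~\cite{ACGMMS17,ACDK15}. We include their short proofs.

\begin{lemma}
\label{lem:graph}
Let $q\in\mathcal{P}$ have positive coordinates. If $G$ is undirected, then $\sum_iq(i)/W_i(q)\leq\alpha$. For any directed $G$ and any nonincreasing $F:(0,\infty)\to[0,\infty)$,
\begin{equation}
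\label{eq:turan}
\sum_iq(i)F(W_i(q))\leq2\alpha\int_0^{1/(2\alpha)}F(s)\,{\rm d}s.
\end{equation}
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem:graph}}: In the undirected case, give each vertex $i$ an independent exponential clock of rate $q(i)$. The vertices that ring before all their other neighbors form an independent set, and $i$ belongs to it with probability $q(i)/W_i(q)$. This proves the first claim, even when $q$ does not sum to one.

In the directed case, fix $s>0$ and let $S=\{i:W_i(q)\leq s\}$. For $i\in S$, let $\bar W_i$ be the $q$-mass of the vertices $j\in S$ such that $i\to j$ or $j\to i$. Apply the first claim to the undirected graph induced on $S$. With the Cauchy-Schwarz inequality,
\[
q(S)^2\leq\Bigl(\sum_{i\in S}\frac{q(i)}{\bar W_i}\Bigr)\Bigl(\sum_{i\in S}q(i)\bar W_i\Bigr)\leq2\alpha\sum_{i\in S}q(i)W_i(q)\leq2\alpha s\,q(S).
\]
So $q(S)\leq2\alpha s$. In other words, when $i\sim q$, the variable $W_i(q)$ stochastically dominates the uniform distribution on $[0,1/(2\alpha)]$. This gives~\eqref{eq:turan}. $\square$

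\bigskip

\noindent{\it Proof of Theorem~\ref{thm:general}}: The function $\phi$ is nonnegative, continuous and strictly convex on $[0,1]$, and continuously differentiable on $(0,1]$, with $\phi(1/K)=0$ and $\phi'(0+)=-\infty$. Hence $p_t$ is unique, its coordinates are positive, and $\phi'(p_t(i))+\sum_{s<t}\hat\ell_s(i)$ does not depend on $i$.

Each $\psi_{t,i}$ is positive and nondecreasing, and $\psi_{t,i}(u)/u$ is nonincreasing. So $\psi_{t,i}$ is continuous on $(0,\infty)$. As $w>0$, the right-hand side of~\eqref{eq:fixed} defines a continuous map from $\mathcal{P}$ to itself, with positive coordinates. Brouwer's theorem provides $q_t$. In particular $W_i(q_t)>0$, and $\hat\ell_t$ is conditionally unbiased.

Let $\Lambda_t=\min_{p\in\mathcal{P}}\{\sum_{s\leq t}\langle p,\hat\ell_s\rangle+\sum_i\phi(p(i))\}$. Then $\Lambda_0=0$. Evaluating the objective at a vertex $i$ gives
\begin{equation}
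\label{eq:penalty}
\Lambda_t\leq\sum_{s\leq t}\hat\ell_s(i)+\phi(1)+(K-1)\phi(0)\leq\sum_{s\leq t}\hat\ell_s(i)+A_\gamma,
\end{equation}
because $\phi(1)\leq\int_{1/K}^1{\rm d}y/(y\gamma(y))$ and $\phi(0)=\int_0^{1/K}{\rm d}y/\gamma(y)$.

We now bound the increments of $\Lambda_t$ from below. Let $D(x,p)=\int_x^p\frac{s-x}{s\gamma(s)}{\rm d}s\geq0$ be the Bregman divergence of $\phi$. By the optimality condition for $p_t$,
\begin{equation}
\label{eq:increment}
\Lambda_t-\Lambda_{t-1}=\min_{p\in\mathcal{P}}\sum_i\bigl\{p(i)\hat\ell_t(i)+D(p(i),p_t(i))\bigr\}.
\end{equation}
We claim that, for $x\in[0,1]$, $z\geq0$ and $0<y\leq p\leq1$,
\begin{equation}
\label{eq:scalar}
xz+D(x,p)\geq\frac{yz}{1+\gamma(y)z}.
\end{equation}
This is clear if $x\geq y$. If $x<y$, the monotonicity of $\gamma$ gives $D(x,p)\geq(y-x+x\log(x/y))/\gamma(y)$. Adding $xz$ and minimizing over $x\geq0$ yields $y(1-e^{-\gamma(y)z})/\gamma(y)$. The claim follows from $1-e^{-u}\geq u/(1+u)$.

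Fix $t$, and write $W_i=W_i(q_t)$ and $U_i=W_i+w$. Use~\eqref{eq:scalar} in~\eqref{eq:increment} with $z=\hat\ell_t(i)\leq1/W_i$, and take the supremum over $y$ in each coordinate. As $\psi_{t,i}(u)/u$ is nonincreasing,
\[
\Lambda_t-\Lambda_{t-1}\geq\sum_i\hat\ell_t(i)\psi_{t,i}(W_i)\geq\sum_i\hat\ell_t(i)\psi_{t,i}(U_i)\frac{W_i}{U_i}=Z_t\sum_i\hat\ell_t(i)q_t(i)\Bigl(1-\frac{w}{U_i}\Bigr)\geq0.
\]
We have $w/U_i\leq\frac12\sqrt{w/W_i}$, so~\eqref{eq:turan} gives $\sum_iq_t(i)w/U_i\leq\sqrt{2\alpha w}=e^{-J}$. Let $\E_t$ denote the expectation given the rounds before $t$. We have shown that
\begin{equation}
\label{eq:step}
\E_t[\Lambda_t-\Lambda_{t-1}]\geq Z_t\bigl(\langle q_t,\ell_t\rangle-e^{-J}\bigr).
\end{equation}

It remains to control $Z_t$. First, $\psi_{t,i}\leq p_t(i)$, so $Z_t\leq1$. Next, the choice $y=p_t(i)$ in $\psi_{t,i}$ shows that $p_t(i)\leq Z_tq_t(i)(1+\gamma(p_t(i))/U_i)$. Summing over $i$ and using~\eqref{eq:V},
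\begin{equation}
\label{eq:Z}
\frac1{1+V}\leq Z_t\leq1.
\end{equation}
Therefore $\langle q_t,\ell_t\rangle\leq(1+V)\E_t[\Lambda_t-\Lambda_{t-1}]+e^{-J}$. Sum over $t$, take expectations, and apply~\eqref{eq:penalty} to the best action. We conclude with $Te^{-J}\leq\alpha\lambda$. $\square$

\bigskip

\noindent{\it Proof of Corollary~\ref{coro:und}}: As $q_t(i)\leq U_t(i)$, Lemma~\ref{lem:graph} bounds the sum in~\eqref{eq:V} by
\[
\varepsilon\sum_ip_t(i)+\frac\varepsilon\alpha\sum_i\frac{q_t(i)}{W_i(q_t)}\leq2\varepsilon.
\]
For any $0<\eta\leq\varepsilon/\alpha$,
\begin{equation}
\label{eq:integral}
\int_{1/K}^\infty\frac{{\rm d}y}{y(\varepsilon y+\eta)}=\frac1\eta\log\Bigl(1+\frac{K\eta}{\varepsilon}\Bigr)\leq\frac\lambda\eta.
\end{equation}
With $\eta=\varepsilon/\alpha$, this bounds the part of $A_\gamma$ over $[1/K,1]$ by $\alpha\lambda/\varepsilon$. The part over $[0,1/K]$ is at most $\alpha/\varepsilon$. $\square$

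\bigskip

\noindent{\it Proof of Corollary~\ref{coro:dir}}: The part of $A_\gamma$ over $[0,y_0]$ equals
\[
\frac2{y_0}\int_0^{y_0}\min\{K,1/y\}\,{\rm d}y=2f(1/y_0)=2f(a/\varepsilon).
\]
By~\eqref{eq:integral}, the remaining part is at most
\[
\int_0^{1/K}\frac{K\,{\rm d}y}{\eta\sqrt{Ky}}+\frac\lambda\eta=\frac{2+\lambda}{\eta}\leq\frac{3\alpha\lambda H}{\varepsilon}.
\]

We turn to~\eqref{eq:V}, and write $p_i$, $q_i$, $U_i$ for $p_t(i)$, $q_t(i)$, $U_t(i)$. From $q_i\leq U_i$, and from~\eqref{eq:turan} with $F(s)=1/(s+w)$,
\begin{equation}
\label{eq:sumJ}
\sum_i\frac{q_i}{U_i}\leq\min\{K,\ 2\alpha\log(1+e^{2J})\}\leq\min\{K,6\alpha J\}\leq6a.
\end{equation}
So the term $y_0/2$ in~\eqref{eq:gammadir} contributes at most $3\varepsilon$ to~\eqref{eq:V}. The term $\varepsilon y$ contributes at most $\varepsilon$. The last term contributes $\eta\Sigma$, where
\[
\Sigma=\sum_{i:\,p_i>y_0}\frac{q_i}{U_i}\min\{1,\sqrt{Kp_i}\}.
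\]
By~\eqref{eq:sumJ}, $\Sigma\leq6\alpha J$. It is enough to prove that $\Sigma\leq7\alpha\lambda$, since then $\eta\Sigma\leq7\varepsilon$.

As $Z_t\leq1$, we have $U_i\geq q_i\geq\psi_{t,i}(U_i)$. This means that
\begin{equation}
\label{eq:floor}
y\leq U_i+\gamma(y)\qquad\text{for all }0<y\leq p_i.
\end{equation}
Assume that $p_i>y_0$. Taking $y=y_0$ in~\eqref{eq:floor} gives $U_i\geq y_0/2\geq\varepsilon/(2K)$. Now take $y=p_i$. Since $\varepsilon\leq1/4$ and $\eta\sqrt{Kp_i}\leq p_i/4+\eta^2K$, we get
\[
p_i\leq2U_i+\frac{p_i}2+\eta^2K,\qquad\text{where}\quad\eta^2K\leq\frac{\varepsilon K}{\alpha^2}\leq\frac{2K^2}{\alpha^2}U_i.
\]
Thus $p_i\leq8(K/\alpha)^2U_i$, that is, $Kp_i\leq U_i/s_0$ with $s_0=\alpha^2/(8K^3)$. Let $F(s)=\min\{1/s,1/\sqrt{ss_0}\}$. By~\eqref{eq:turan},
\[
\Sigma\leq\sum_iq_iF(U_i)\leq\sum_iq_iF(W_i(q_t))\leq2\alpha\Bigl(2+\log\frac{4K^3}{\alpha^3}\Bigr)\leq7\alpha\lambda.\qquad\square
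\]

\bigskip

Before the lower bounds, we recall a classical instance that works on any graph. During $N$ rounds, two actions receive the losses $(0,1)$ or $(1,0)$ according to fair coins, and all other actions receive the loss $1$. Later losses are zero. Then $L^*\leq\lfloor N/2\rfloor$, and the average regret is at least $\E|{\rm Bin}(N,1/2)-N/2|$. Taking $N=1$ and $N=\min\{T,\lfloor L\rfloor+1\}$ gives
\begin{equation}
\label{eq:two}
\R(G,T,L)\geq\frac12\qquad\text{and}\qquad\R(G,T,L)\gtrsim1+\sqrt L.
\end{equation}

\bigskip

\noindent{\it Proof of Lemma~\ref{lem:hidden}}: Put
\[
\kappa=\log\Bigl(1+\frac n{128}\Bigr)\geq\frac{\log(1+n)}{128},\qquad B=\min\Bigl\{\Gamma,\frac{M\kappa}{16\theta}\Bigr\}.
\]
We will prove that $\R(G,T,L)\geq B/16$. By~\eqref{eq:two}, we can assume that $B\geq1/2$. We exhibit a random loss sequence under which every deterministic learner has average regret at least $B/16$. Randomized learners are then covered by conditioning on their internal randomness.

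\emph{The instances.} Under $\PP_0$, the $\ell_t(i)$ are independent Bernoulli variables with means $u_t(i)$. For $j\in S_g$, the law $\PP_j$ is the same, except that $\ell_t(j)$ has mean $v_{t,g}$ for $t\leq t_g$. The adversary draws $j$ uniformly among the $Mn$ grouped vertices, draws the losses from $\PP_j$, and replaces by zero all the losses after a round $\rho$. If $L<1$, then $\rho=t_g$, and~(i) shows that $j$ has no loss. If $L\geq1$, then $\rho$ is the minimum of $t_g$ and of the first round at which the cumulative loss of $j$ reaches $\lfloor L\rfloor$. In both cases $L^*\leq L$ almost surely, and the sequence does not depend on the learner. By~(i) and Markov's inequality,
\begin{equation}
\label{eq:bad0}
\PP_j(\rho<t_g)\leq1/8.
\end{equation}

From now on, $I_t$ denotes the action of the learner on the untruncated sequence. It is the actual action for $t\leq\rho$. Put $e_t=u_t(I_t)-\mu\in[0,1/2]$. The event $\{\rho\geq t\}$ is determined by the rounds before $t$. So the average regret, given $j\in S_g$, is at least
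\begin{equation}
\label{eq:pseudo}
\E_j\sum_{t\leq\rho}(e_t+\mu-v_{t,g})\ind\{I_t\neq j\},
\end{equation}
and all the terms in this sum are nonnegative.

\emph{Two budgets.} Let $\tau$ be the first $t$ such that $\sum_{s\leq t}e_s\geq B$, with $\tau=T$ if there is none. Then $\sum_{t\leq\tau}e_t\leq2B$. For $t\leq t_g$, the information gathered on group $g$ is
\[
C_{t,g}=\sum_{s\leq t}\frac{(u_{s,g}-v_{s,g})^2}{u_{s,g}(1-u_{s,g})}\ind\{I_s\text{ sees }S_g\}.
\]
Let $\sigma_g$ be the largest $t\in\{0,\dots,\tau\wedge t_g\}$ such that $C_{t,g}\leq\kappa$. For $j\in S_g$, define the events
\[
\mathcal{A}_g=\{\sigma_g<\tau\wedge t_g\},\qquad\mathcal{B}_j=\Bigl\{\sum_{t\leq\sigma_g}e_t\ind\{I_t=j\}>\frac B4\Bigr\}.
\]
Outside $\mathcal{A}_g$, either $\sigma_g=t_g$, or $\sigma_g=\tau<T$. In both cases $\sum_{t\leq\sigma_g}(e_t+\mu-v_{t,g})\geq B$. Outside $\mathcal{B}_j$, condition~(ii) shows that the rounds with $I_t=j$ contribute at most $B/2$ to this sum. Hence~\eqref{eq:pseudo} is at least
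\begin{equation}
\label{eq:good}
\frac B2\bigl(1-\PP_j(\mathcal{A}_g)-\PP_j(\mathcal{B}_j)-\PP_j(\rho<t_g)\bigr).
\end{equation}

On every trajectory, (iii) and $u_{t,g}\leq1/2$ give $\sum_gC_{\tau\wedge t_g,g}\leq2\theta\sum_{t\leq\tau}e_t\leq M\kappa/4$. So at most $M/4$ of the events $\mathcal{A}_g$ occur. Moreover, as $\sum_{t\leq\tau}e_t\leq2B$, at most $8$ of the events $\mathcal{B}_j$ occur. Therefore
\begin{equation}
\label{eq:null}
\frac1M\sum_g\PP_0(\mathcal{A}_g)\leq\frac14,\qquad\frac1{Mn}\sum_j\PP_0(\mathcal{B}_j)\leq\frac8{Mn}.
\end{equation}

\emph{Change of measure.} Fix $g$. Let $\mathcal{F}_t$ be generated by the losses outside $S_g$ up to round $t$, and by the losses in $S_g$ at the rounds $s\leq t$ such that $I_s$ sees $S_g$. The action $I_{t+1}$ is $\mathcal{F}_t$-measurable, and so is $C_{t+1,g}$. Thus $\sigma_g$ is a stopping time, and $\mathcal{A}_g,\mathcal{B}_j\in\mathcal{F}_{\sigma_g}$ for $j\in S_g$. On $\mathcal{F}_{\sigma_g}$, the density of $\PP_j$ with respect to $\PP_0$ is
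\[
Y_j=\prod_{t\leq\sigma_g:\ I_t\text{ sees }S_g}\Bigl(\frac{v_{t,g}}{u_{t,g}}\,\ell_t(j)+\frac{1-v_{t,g}}{1-u_{t,g}}\,(1-\ell_t(j))\Bigr).
\]
Under $\PP_0$ and given the past, the factor of round $t$ has mean $1$ and second moment $1+C_{t,g}-C_{t-1,g}$. The factors for distinct $j,j'\in S_g$ are conditionally independent. By optional stopping, $\E_0Y_j=1$, $\E_0[Y_jY_{j'}]=1$ and $\E_0[Y_j^2\exp(-C_{\sigma_g,g})]\leq1$. So the $Y_j$, $j\in S_g$, are uncorrelated, with variance at most $e^\kappa-1=n/128$. By the Cauchy-Schwarz inequality,
\[
\frac1n\sum_{j\in S_g}\PP_j(\mathcal{A}_g)\leq\PP_0(\mathcal{A}_g)+\frac1{\sqrt{128}},\qquad
\PP_j(\mathcal{B}_j)\leq\PP_0(\mathcal{B}_j)+\sqrt{\frac{n\,\PP_0(\mathcal{B}_j)}{128}}.
\]
We average over the $Mn$ values of $j$, using~\eqref{eq:null}, Jensen's inequality and $Mn\geq64$. The average of $\PP_j(\mathcal{A}_g)$ is at most $1/4+1/8$, and the average of $\PP_j(\mathcal{B}_j)$ is at most $1/8+1/4$. With~\eqref{eq:bad0}, the average of~\eqref{eq:good} is at least $B/16$. $\square$

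\bigskip

In the next three proofs, the groups are built from an integer $1\leq r\leq K/\alpha$. We set $n=\lfloor K/(\alpha r)\rfloor$, and cut the first $rn$ vertices of each component into $r$ consecutive groups of size $n$. Then $M=\alpha r$ and $Mn\geq K/2\geq64$. As $1+n\geq\max\{2,K/(\alpha r)\}$,
\begin{equation}
\label{eq:groups}
M\log(1+n)\geq f(\alpha r)/3.
\end{equation}
In $G_{\rm ch}$, a grouped vertex sees only its own group and the later groups of its chain. An ungrouped vertex sees no group.

\bigskip

\noindent{\it Proof of Proposition~\ref{prop:cliques}}: Take $r=1$ and $t_g=T$. For $h\in(0,1]$, let $u_t(i)=(1+h)\mu$ for every vertex, and $v_{t,g}=(1-h)\mu$. Each vertex sees one group. So~(ii) holds, (iii) holds with $\theta=4h$, and we can take $\Gamma=Th\mu$. The choice $h=1$, $\mu=1/4$ satisfies~(i) for every $L$. By Lemma~\ref{lem:hidden} and~\eqref{eq:groups}, it gives the lower bound $\min\{T,\alpha\lambda\}$, up to a constant. This is enough if $L\leq\alpha\lambda$. Otherwise, $\mu=\lfloor L\rfloor/(8T)$ and $h=\sqrt{\alpha\lambda/L}$ give the lower bound $\sqrt{\alpha\lambda L}$, up to a constant. $\square$

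\bigskip

\noindent{\it Proof of Proposition~\ref{prop:deadlines}}: Let $z=\min\{K/\alpha,L/(\alpha\lambda)\}\geq1$, and
\[
r=\lfloor\sqrt z\rfloor,\qquad h=r\sqrt{\frac{\alpha\lambda}{L\log(r+2)}}\leq1,\qquad\mu=\frac{\lfloor L\rfloor}{8T}.
\]
Since $\alpha\lambda\geq f(1)>4$, we have $2r\leq\sqrt L\leq T$. Form $2r$ consecutive blocks of $N=\lfloor T/(2r)\rfloor\geq T/(4r)$ rounds. If $g$ is the $k$-th group of its chain, set $t_g=(r+k)N$ and, for $t$ in block $m$,
\[
d=\max\{1,\ r+k-m+1\},\qquad u_{t,g}=\mu+\frac{h\mu}{d},\qquad v_{t,g}=\mu-\frac{h\mu}{d}.
\]
For ungrouped vertices, and after the last block, set $u_t(i)=\mu$. All the means are in $[0,1/4]$. Condition~(ii) and the first half of~(i) are clear. For the second half,
\[
\sum_{t\leq t_g}(\mu-v_{t,g})=Nh\mu\sum_{d=1}^{r+k}\frac1d\geq Nh\mu\log(r+2)=:\Gamma\gtrsim\frac{hL\log(r+2)}{r}.
\]
To check~(iii), consider a vertex $i$ whose group has the value $d$ in round $t$. The groups that $i$ sees, and whose deadline has not passed, have distinct values $d'\geq d$. So the left-hand side of~(iii) is at most
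\[
\sum_{d'\geq d}\frac{4h^2\mu}{d'^2}\leq\frac{8h^2\mu}{d}=8h\,(u_t(i)-\mu).
\]
For ungrouped vertices, and after the last block, that sum is empty. Thus $\theta=8h$ is suitable.

As $r\leq\sqrt{K/\alpha}$, we have $f(\alpha r)\geq\alpha r\lambda/2$. Lemma~\ref{lem:hidden} and~\eqref{eq:groups} give
\[
\R(G_{\rm ch},T,L)\gtrsim\min\Bigl\{\frac{hL\log(r+2)}{r},\ \frac{\alpha r\lambda}{h}\Bigr\}=\sqrt{\alpha\lambda L\log(r+2)}.
\]
Finally, $(r+2)^2\geq e+z$ and $\log(e+K/\alpha)\geq\lambda/2$. Hence $\log(r+2)\gtrsim\min\{\lambda,\log(e+L/(\alpha\lambda))\}$. $\square$

\bigskip

\noindent{\it Proof of Proposition~\ref{prop:rates}}: Let $m=\lfloor s\rfloor$. To prove~\eqref{eq:rates1}, set $x=\alpha s$ and $\mu=2^{-m-1}$. To prove~\eqref{eq:rates2}, set $\mu=\min\{2^{-m-1},\lfloor L\rfloor/(8T)\}$. In both cases, let $P=\lfloor x/(\alpha s)\rfloor$ and $r=Pm$, so that $x/4\leq\alpha r\leq K$. If $P>T$, the claimed bound is smaller than $1$ and follows from~\eqref{eq:two}. Otherwise, form $P$ consecutive periods of $N=\lfloor T/P\rfloor\geq T/(2P)$ rounds.

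Index the groups of each chain by the pairs $(k,l)\in\{1,\dots,P\}\times\{1,\dots,m\}$, in lexicographic order. For a group $g$ of index $(k,l)$, set $t_g=kN$ and
\[
\begin{array}{ll}
u_{t,g}=v_{t,g}=\mu&\text{before period }k,\\
u_{t,g}=2^{m+1-l}\mu,\quad v_{t,g}=0&\text{during period }k,\\
u_{t,g}=2^m\mu&\text{after period }k.
\end{array}
\]
Ungrouped vertices have $u_t(i)=\mu$. All the means are at most $1/2$, and~(ii) holds. Condition~(i) holds with $\Gamma=N\mu$. Indeed, for~\eqref{eq:rates1} we have $P=1$, so all the $v_{t,g}$ vanish, while for~\eqref{eq:rates2} their sum is at most $T\mu\leq\lfloor L\rfloor/8$.

In~(iii), only the groups of the current period contribute, and each one contributes $u_{t,g}$. Ungrouped vertices, and vertices from the groups of a later period, see none of them. Any other vertex $i$ has $u_t(i)\geq2\mu$. The current groups that it sees have means that decrease by a factor $2$, starting from at most $u_t(i)$. Their sum is at most $2u_t(i)\leq4(u_t(i)-\mu)$. So~(iii) holds with $\theta=4$, and Lemma~\ref{lem:hidden} gives
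\[
\R(G_{\rm ch},T,L)\gtrsim\min\{T\mu/P,\ f(x/4)\}.
\]
Both claims follow, because $1/P\geq\alpha s/x$ and $f(x/4)\geq f(x)/4$. $\square$

\bigskip

\noindent{\it Proof of Theorem~\ref{thm:main}}: Write $Q=\sqrt{bf(b)}$. If $b\leq a$, then $Q\leq f(a)$. If $b>a$, then $Q^2\leq aL\log(eK/a)=f(a)L$. So in any case
\begin{equation}
\label{eq:Q}
Q\leq K\qquad\text{and}\qquad Q\leq f(a)+\sqrt{f(a)L}.
\end{equation}
When $L>0$, we also put $\omega=\log(eK/b)\geq1$ and $x^*=b/\sqrt\omega\leq K$. Then $Q=b\sqrt\omega$ and $f(x^*)=x^*(\omega+\frac12\log\omega)$, so
\begin{equation}
\label{eq:xstar}
b^2/x^*=Q\leq f(x^*)\leq2Q.
\end{equation}

\emph{Upper bounds.} The regret never exceeds $T$. For the other term, we use Proposition~\ref{prop:doubling}. If $L=0$, take $\varepsilon=1/4$, and recall from~\eqref{eq:facts} that $\alpha\lambda H\leq2f(a)$. Let now $L>0$. In the undirected case, take $\varepsilon=\frac14\min\{1,\sqrt{\alpha\lambda/L}\}$.

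In the directed case, let $\varepsilon_1=\min\{1,\sqrt{\alpha\lambda H/L}\}$. Then
\[
\varepsilon_1L+\frac{\alpha\lambda H}{\varepsilon_1}\lesssim\sqrt{\alpha\lambda HL}+f(a).
\]
If $b=K$, take $\varepsilon=\varepsilon_1/4$ and use $f(a/\varepsilon)\leq K=Q$. If $b<K$, then $b^2=aL$. Let $\varepsilon_2=\min\{1,a/x^*\}$. By~\eqref{eq:xstar}, $\varepsilon_2L\leq Q$ and $f(a/\varepsilon_2)\leq f(a)+2Q$. The choice $\varepsilon=\frac14\max\{\varepsilon_1,\varepsilon_2\}$ then gives the upper bound in~\eqref{eq:maindir}.

\emph{Lower bounds.} If $K<128$, both right-hand sides are $\lesssim1+\sqrt L$, and~\eqref{eq:two} is enough. Let $K\geq128$. The undirected bound is Proposition~\ref{prop:cliques}. For the directed one, write $\R=\R(G_{\rm ch},T,L)$.

Apply~\eqref{eq:rates1} with $s=\max\{1,a/(2\alpha)\}$. We have $f(\alpha s)\geq f(a)/2$ and $2^{-s}T\geq Te^{-J/2}/2$. If $T\leq\alpha\lambda$, this last quantity is $\gtrsim T$. Otherwise $T\gtrsim\alpha\lambda e^J$, and it is $\gtrsim\alpha\lambda e^{J/2}\geq\alpha\lambda J\geq f(a)$. Thus
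\begin{equation}
\label{eq:lowerfa}
\R\gtrsim\min\{T,f(a)\}.
\end{equation}
If $L\leq f(a)$, then~\eqref{eq:facts} and~\eqref{eq:Q} show that $\sqrt{\alpha\lambda HL}+Q\lesssim f(a)$, and we are done.

Assume now that $L>f(a)$, so that $T\geq L>\alpha\lambda\geq1$ and $b\geq a$. In view of~\eqref{eq:lowerfa}, it remains to prove that $\R\gtrsim\sqrt{\alpha\lambda HL}$ and $\R\gtrsim Q$. Put
\[
J_1=\log\Bigl(e+\frac L{\alpha\lambda}\Bigr),\qquad J_2=\log\frac{eT}{L}\geq1.
\]
We have $J\leq J_1+J_2$, so one of the two following cases occurs.

\emph{Case 1: $J_1\geq J/2$.} Proposition~\ref{prop:deadlines} gives $\R\gtrsim\sqrt{\alpha\lambda HL}$. Let us check that this dominates $Q$. If $L\geq K^2/\alpha$, then $Q\leq K\leq\sqrt{\alpha L}$. Otherwise $J_1\leq\log(e+K^2/\alpha^2)\leq2\lambda$, so $J\leq4H$. Then~\eqref{eq:Q} and~\eqref{eq:facts} give $Q\leq2\sqrt{f(a)L}\leq4\sqrt{\alpha\lambda HL}$.

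\emph{Case 2: $J_2\geq J/2$.} Keep $s=\max\{1,a/(2\alpha)\}$. Then $s\leq J_2$, so $2^{-s}T\geq L/e$. Moreover $x^*\geq a\geq\alpha s$. Indeed, $x^*=K$ if $b=K$, and otherwise
\[
(x^*)^2=\frac{aL}{\omega}\geq\frac{af(a)}{\log(eK/a)}=a^2.
\]
So we can apply~\eqref{eq:rates2} with $x=x^*$. With~\eqref{eq:xstar}, we obtain
\[
\R\gtrsim\min\{aL/x^*,\ f(x^*)\}\geq Q.
\]
If $L>K$, then $J_1\geq\lambda/4$ by~\eqref{eq:facts}, and Proposition~\ref{prop:deadlines} gives $\R\gtrsim\lambda\sqrt{\alpha L}\geq\sqrt{\alpha\lambda HL}$. If $L\leq K$, let $b'=\sqrt{\alpha HL}$. Then $b'\leq\sqrt{\alpha\lambda K}\leq K$ and $b'\leq b$. Therefore
\[
Q^2\geq b'f(b')\geq\frac{\alpha HL}{2}\log\frac{eK}{\alpha\lambda}\geq\frac{\alpha\lambda HL}{4},
\]
which ends the proof. $\square$

\bigskip

\noindent{\it Proof of Corollary~\ref{coro:worst}}: Take $L=T$ in~\eqref{eq:maindir}. If $T\leq\alpha\lambda$, then $\sqrt{\alpha\lambda HT}\geq T$ and there is nothing to prove. Otherwise, $f(a)\leq\alpha\lambda J\lesssim\sqrt{\alpha\lambda T}$. If $T\geq K^2/\alpha$, then $Q\leq K\leq\sqrt{\alpha T}$. If $T<K^2/\alpha$, then $J\leq2\lambda$, so $J\leq2H$, and~\eqref{eq:Q} gives $Q\lesssim\sqrt{\alpha\lambda HT}$. This proves the first claim. For $T\geq K$, we have $H\geq\lambda/4$ by~\eqref{eq:facts}. Also $\alpha\lambda^2\leq2K$, so $\lambda\sqrt{\alpha T}\lesssim T$. $\square$

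\bigskip

\noindent{\it Proof of Corollary~\ref{coro:poly}}: We have $J/c\leq H\leq J$. By~\eqref{eq:facts}, $f(a)$ lies between $\alpha\lambda J/(2c)$ and $\alpha\lambda J$. By~\eqref{eq:Q}, $Q\leq\alpha\lambda J+\sqrt{\alpha\lambda JL}$. Plug these estimates into~\eqref{eq:maindir}. $\square$

\begin{thebibliography}{99}

\bibitem{AAGO06} C.~Allenberg, P.~Auer, L.~Gy\"orfi and G.~Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. \emph{ALT}, 2006.

\bibitem{ABL18} Z.~Allen-Zhu, S.~Bubeck and Y.~Li. Make the minority great again: first-order regret bound for contextual bandits. \emph{ICML}, 2018.

\bibitem{ACDK15} N.~Alon, N.~Cesa-Bianchi, O.~Dekel and T.~Koren. Online learning with feedback graphs: beyond bandits. \emph{COLT}, 2015.

\bibitem{ACGMMS17} N.~Alon, N.~Cesa-Bianchi, C.~Gentile, S.~Mannor, Y.~Mansour and O.~Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. \emph{SIAM Journal on Computing}, 2017.

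\bibitem{A21} P.~Alquier. Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. \emph{ICML}, 2021.

\bibitem{AB09} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.

\bibitem{BCL18} S.~Bubeck, M.~B.~Cohen and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.

\bibitem{CHZ24} H.~Chen, Y.~He and C.~Zhang. On interpolating experts and multi-armed bandits. \emph{ICML}, 2024.

\bibitem{DWZ23} C.~Dann, C.-Y.~Wei and J.~Zimmert. A blackbox approach to best of both worlds in bandits and beyond. \emph{COLT}, 2023.

\bibitem{EECC23} K.~Eldowa, E.~Esposito, T.~Cesari and N.~Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. \emph{NeurIPS}, 2023.

\bibitem{GL16} S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. \emph{NeurIPS}, 2016.

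\bibitem{IS03} Yu.~I.~Ingster and I.~A.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{KNVM14} T.~Koc\'ak, G.~Neu, M.~Valko and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NeurIPS}, 2014.

\bibitem{LLZ20} C.-W.~Lee, H.~Luo and M.~Zhang. A closer look at small-loss bounds for bandits with graph feedback. \emph{COLT}, 2020.

\bibitem{LST18} T.~Lykouris, K.~Sridharan and \'E.~Tardos. Small-loss bounds for online learning with partial information. \emph{COLT}, 2018.

\bibitem{MS11} S.~Mannor and O.~Shamir. From bandits to experts: on the value of side-observations. \emph{NeurIPS}, 2011.

\bibitem{PL19} R.~Pogodin and T.~Lattimore. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. \emph{UAI}, 2019.

\bibitem{Z26} M.~Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

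\bibitem{ZZLM26} M.~Zhang, Y.~Zhang, H.~Luo and P.~Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.

\bibitem{ZL19} J.~Zimmert and T.~Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. \emph{NeurIPS}, 2019.

\end{thebibliography}

\appendix

\section{Adaptation to the Loss of the Best Action}

\noindent{\it Proof of Proposition~\ref{prop:doubling}}: We use a doubling trick based on the learner's own loss, which is observed thanks to the self-loops. In both cases, $A$ is continuous and strictly decreasing on $(0,1/4]$, and tends to infinity at $0$. It satisfies $A(\varepsilon)\geq\alpha\lambda\geq1$, and $A(\varepsilon/c)\leq cA(\varepsilon)$ for $c\geq1$.

For $k\geq0$, let $A_k=2^kA(1/4)$, and define $\varepsilon_k$ by $A(\varepsilon_k)=A_k$. Epoch $k$ runs a fresh copy of the algorithm with the parameter $\varepsilon_k$, keeping the values of $J$, $H$, $a$ and $w$ of the full horizon. The epoch ends as soon as the learner's loss within it reaches $A_k/\varepsilon_k$. Let $X_k$ be the loss in epoch $k$, let $N$ be the index of the epoch that contains round $T$, and let $X=\sum_{k\leq N}X_k$. Note that $\varepsilon_kX_k\leq A_k+1\leq2A_k$.

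The epoch $k$ that contains round $t$ is determined by the earlier rounds. By~\eqref{eq:step}, \eqref{eq:Z} and $V\leq11\varepsilon_k$, the conditional expectation of the increment of the current potential $\Lambda$ is at least
\[
(1-11\varepsilon_k)\langle q_t,\ell_t\rangle-e^{-J}.
\]
We sum over $t$, and apply~\eqref{eq:penalty} in each epoch to the action that is best over the whole horizon. This gives
\[
\Reg\leq\E\sum_{k\leq N}(11\varepsilon_kX_k+A_k)+\alpha\lambda\leq46\,\E A_N+\alpha\lambda.
\]

Fix $\varepsilon\leq1/184$. If $N\geq1$ and $\varepsilon_{N-1}\leq\varepsilon$, then $X\geq X_{N-1}\geq A_{N-1}/\varepsilon$, so $A_N\leq2\varepsilon X$. In all other cases, $A_N\leq2A(\varepsilon)$. As $\E X=L^*+\Reg$,
\[
\Reg\leq92\varepsilon(L^*+\Reg)+92A(\varepsilon)+\alpha\lambda.
\]
Since $92\varepsilon\leq1/2$, we obtain $\Reg\lesssim\varepsilon L^*+A(\varepsilon)$. For a general $\varepsilon\leq1/4$, apply this bound to $\varepsilon/46$, and use $A(\varepsilon/46)\leq46A(\varepsilon)$. $\square$

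\end{document}
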